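# A Short Proof of Posterior Contraction for Bayesian Principal Components of Functional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suarez and Ghosal (2017) studied a Gaussian model for noisy functional data with a fixed full rank basis, known noise variance, and an inverse Wishart prior on the covariance matrix of the basis coefficients. Their main theorem states that, when the true matrix is positive definite, the posterior distributions of this matrix and its inverse contract at the rate $n^{-1/2}\log n$. We give a short proof that uses no tests, entropy bounds, or expansion of the likelihood. The normalized likelihood is the density of an explicit function of two sample averages, and the prior acts on it as a bounded weight. The theorem then follows from Chebyshev's inequality and bounded convergence. Under the same assumptions, the argument gives the rate $n^{-1/2}$ in probability and, with the law of the iterated logarithm, the rate $(n^{-1}\log\log n)^{1/2}$ almost surely.

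**Keywords:** posterior contraction, covariance estimation, inverse Wishart prior, functional data.

## 1 Introduction

The principal components of a random curve are the eigenfunctions of its covariance, so a Bayesian analysis of them depends on how quickly the posterior learns that covariance. Suarez and Ghosal (2017) expanded noisily observed curves in a finite basis and placed an inverse Wishart prior on the covariance matrix $\Sigma$ of the coefficients. For a fixed basis and known noise variance, their Theorem 1 gives the contraction rate $n^{-1/2}\log n$ for both $\Sigma$ and $\Sigma^{-1}$. The noise makes the prior nonconjugate, and their proof goes through the general theorem of Ghosal et al. (2000). It also needs an information loss inequality, a two-sided comparison of the Hellinger and Frobenius distances, small ball and tail estimates for Wishart matrices, and a covering number bound.

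A second route is the Bernstein–von Mises theorem (van der Vaart, 1998, Theorem 10.1). It gives the rate $n^{-1/2}$ in regular parametric models, so that rate is not new here. Its proof, however, rests on local asymptotic normality, contiguity, and exponentially powerful tests. For covariance matrices without added noise, Gao and Zhou (2016), Silin (2017), and Sarkar et al. (2023) obtained theorems of this type in growing dimension. The closest to our approach is Silin (2017, Theorem 2.3), who compared a nonconjugate posterior with an inverse Wishart posterior in total variation. The general theorems in these three papers take posterior contraction as an input, to be established separately for each prior.

In this paper, we deduce contraction from such a comparison, using two classical ideas. The first is that the likelihood of a balanced random effects model has inverse Wishart form in the *total* covariance. See Tiao and Tan (1965) for the scalar case and Everson and Morris (2000) for the use of constrained Wishart distributions in the matrix case. The second is the principle of stable estimation of Edwards et al. (1963): a bounded prior density that is nearly constant where the likelihood concentrates has little effect on the posterior. Our contribution is to observe that these ideas, together with the representation of a Wishart matrix as a sum, reduce the whole theorem to the convergence of two sample averages.

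Section 2 lists the textbook facts that we use, and Section 3 specifies the model and prior. The theorem and its proof are in Section 4. Section 5 discusses the rate and compares the proof with the earlier ones.

## 2 Background

We write $\|\cdot\|_F$ for the Frobenius norm. Densities of symmetric $K\times K$ matrices are taken with respect to Lebesgue measure on the entries on and above the diagonal.

Let $m>K-1$ and let $\Psi$ be positive definite. The inverse of a $\mathrm{Wishart}(m,\Psi^{-1})$ matrix has density proportional to

$$
f_{m,\Psi}(\Gamma)=(\det\Gamma)^{-(m+K+1)/2}\exp\{-\tfrac12\operatorname{tr}(\Psi\Gamma^{-1})\} \tag{1}
$$

for positive definite $\Gamma$, with $f_{m,\Psi}=0$ elsewhere. For integer $m$, $\mathrm{Wishart}(m,\Psi^{-1})$ is the law of $\Psi^{-1/2}(\sum_{i=1}^m\xi_i\xi_i')\Psi^{-1/2}$, where $\xi_i\overset{iid}{\sim}N_K(0,I)$ (Anderson, 2003, Sections 7.2 and 7.7).

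If $X_i\overset{iid}{\sim}N_K(0,\Gamma)$, then Chebyshev's inequality, applied to each entry, gives

$$
\Big\|n^{-1}\sum_{i=1}^nX_iX_i'-\Gamma\Big\|_F=O_P(n^{-1/2}). \tag{2}
$$

The same quantity is almost surely $O((n^{-1}\log\log n)^{1/2})$, by the law of the iterated logarithm for independent and identically distributed variables with finite variance (Hartman and Wintner, 1941). We need this only for almost sure convergence.

Finally, the matrix inverse and square root are continuously differentiable on the open set of positive definite matrices.

## 3 Model and Prior Specification

We use the setting of Suarez and Ghosal (2017, Section 4). Centered curves are observed at $T$ common time points. The $T\times J$ matrix $H$ of basis function values has full column rank, and the $J\times K$ matrix $U$ has orthonormal columns (their Sections 3.4 and 3.2). Thus $B=HU$ has rank $K$. The dimensions are fixed, $K<T$, and $\sigma^2>0$ is known. The model is

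$$
Y_i\mid\Sigma\overset{iid}{\sim}N_T(0,\sigma^2I+B\Sigma B'),\qquad \Sigma^{-1}\sim\mathrm{Wishart}(\nu,L^{-1}), \tag{3}
$$

with any fixed $\nu>K-1$ and positive definite $L$. The prior density of $\Sigma$ is therefore $\pi\propto f_{\nu,L}$.

The data are generated with $\Sigma=\Sigma_0$. As in the original theorem, whose statement involves $\Sigma_0^{-1}$, this matrix is positive definite. We abbreviate the posterior given $Y_1,\ldots,Y_n$ by $\Pi_n$.

## 4 Asymptotic Results

**Theorem 1.** *In model (3), let $B$ be fixed with rank $K$, let $\sigma^2$ be known, and let $\Sigma_0$ be positive definite. For every sequence $M_n\to\infty$,*

$$
\Pi_n\big(\Sigma:\|\Sigma-\Sigma_0\|_F+\|\Sigma^{-1}-\Sigma_0^{-1}\|_F\ge M_n\epsilon_n\big)\to0 \tag{4}
$$

*(a) in probability, if $\epsilon_n=n^{-1/2}$;*

*(b) almost surely, if $\epsilon_n=(n^{-1}\log\log n)^{1/2}$.*

Both rates are eventually smaller than $n^{-1/2}\log n$. Hence both assertions of Theorem 1 of Suarez and Ghosal (2017) follow, whether their convergence is read in probability or almost surely.

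### 4.1 Proofs

**Lemma 1.** *The function $f_{m,\Psi}$ is bounded.*

*Proof.* Let $a=(m+K+1)/2$ and let $x_1,\ldots,x_K>0$ be the eigenvalues of $\Psi^{1/2}\Gamma^{-1}\Psi^{1/2}$. Then $f_{m,\Psi}(\Gamma)=(\det\Psi)^{-a}\prod_jx_j^ae^{-x_j/2}$, and $x^ae^{-x/2}$ is bounded on $(0,\infty)$. □

We next construct a random matrix whose density is the normalized likelihood. Let $Z_i=(B'B)^{-1}B'Y_i$ be the least squares coefficients of the $i$th curve, and let $D=\sigma^2(B'B)^{-1}$. Take $\xi_i\overset{iid}{\sim}N_K(0,I)$, independent of the data. For $n>2K$, define

$$
S_n=\frac1n\sum_{i=1}^nZ_iZ_i',\qquad W_n=\frac1n\sum_{i=1}^{n-K-1}\xi_i\xi_i',\qquad \Sigma_n^*=S_n^{1/2}W_n^{-1}S_n^{1/2}-D. \tag{5}
$$

The matrices $S_n$ and $W_n$ are almost surely positive definite, although $\Sigma_n^*$ need not be. We write $P$ and $E$ for the joint law of the data and the $\xi_i$, and $P_*$ and $E_*$ when the data are held fixed.

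**Lemma 2.** *Let $w$ be a positive multiple of $\pi$, equal to zero off the positive definite matrices. For every Borel set $A$ of symmetric matrices,*

$$
|\Pi_n(A)-P_*(\Sigma_n^*\in A)|\le E_*|1-w(\Sigma_n^*)|. \tag{6}
$$

*Proof.* Let the columns of $Q$ be an orthonormal basis for the orthogonal complement of the range of $B$. The linear bijection $Y_i\mapsto(Z_i,Q'Y_i)$ splits an observation from (3) into independent $N_K(0,\Sigma+D)$ and $N_{T-K}(0,\sigma^2I)$ vectors. The likelihood is thus proportional to

$$
\det(\Sigma+D)^{-n/2}\exp\{-\tfrac n2\operatorname{tr}(S_n(\Sigma+D)^{-1})\}=f_{n-K-1,\,nS_n}(\Sigma+D).
$$

Under $P_*$, the matrix $(\Sigma_n^*+D)^{-1}=S_n^{-1/2}W_nS_n^{-1/2}$ is $\mathrm{Wishart}(n-K-1,(nS_n)^{-1})$. By (1), the density of $\Sigma_n^*$ is proportional to this same function of $\Sigma$. Writing $p=\Pi_n(A)$ and $\chi=1\{\Sigma_n^*\in A\}$, Bayes' formula becomes

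$$
p=\frac{E_*[w(\Sigma_n^*)\chi]}{E_*[w(\Sigma_n^*)]},\qquad\text{that is,}\qquad E_*[w(\Sigma_n^*)(\chi-p)]=0.
$$

Hence $E_*\chi-p=E_*[(1-w(\Sigma_n^*))(\chi-p)]$, and (6) follows because $|\chi-p|\le1$. □

*Proof of Theorem 1.* Let $A_n$ be the set of positive definite matrices in (4), and take $w=\pi/\pi(\Sigma_0)$.

(a) By (2), under $P$,

$$
S_n=\Sigma_0+D+O_P(\epsilon_n),\qquad W_n=I+O_P(\epsilon_n). \tag{7}
$$

The map $(S,W)\mapsto S^{1/2}W^{-1}S^{1/2}-D$ is Lipschitz near $(\Sigma_0+D,I)$, where its value is $\Sigma_0$, and inversion is Lipschitz near $\Sigma_0$. Therefore $\Sigma_n^*$ is positive definite with probability tending to one, and

$$
\Sigma_n^*=\Sigma_0+O_P(\epsilon_n),\qquad(\Sigma_n^*)^{-1}=\Sigma_0^{-1}+O_P(\epsilon_n).
$$

It follows that $P(\Sigma_n^*\in A_n)\to0$ and, by continuity of $w$ at $\Sigma_0$, that $w(\Sigma_n^*)\to1$ in probability. Since $w$ is bounded by Lemma 1, the latter convergence also holds in mean. Taking expectations in (6),

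$$
E\,\Pi_n(A_n)\le P(\Sigma_n^*\in A_n)+E|1-w(\Sigma_n^*)|\to0.
$$

(b) By the law of the iterated logarithm, almost every data sequence satisfies $S_n=\Sigma_0+D+O(\epsilon_n)$. Fix such a sequence. Then (7) holds under $P_*$, and the same argument with $P_*$ in place of $P$ gives

$$
\Pi_n(A_n)\le P_*(\Sigma_n^*\in A_n)+E_*|1-w(\Sigma_n^*)|\to0.\qquad\square
$$

### 4.2 Retaining a Prior on the Mean

The proof in Suarez and Ghosal (2017) uses the zero mean likelihood (3). Their full hierarchy gives $Y_i$ the mean $B\theta$, with prior $\theta\mid\Sigma\sim N_K(0,\tau\Sigma)$ in the centered case, for a fixed $\tau>0$. Theorem 1 also holds for the marginal posterior of $\Sigma$ if this layer is kept and the true mean is zero.

To see this, form the Helmert contrasts

$$
V_j=\frac{Z_1+\cdots+Z_j-jZ_{j+1}}{\sqrt{j(j+1)}},\qquad j\ge1.
$$

Given $\Sigma$, these are independent $N_K(0,\Sigma+D)$ vectors. The first $n-1$ are independent of the sample mean $\bar Z_n$, whose law with $\theta$ integrated out is $N_K(0,\tau\Sigma+(\Sigma+D)/n)$. Let $\varphi(\cdot\,;\Gamma)$ be the $N_K(0,\Gamma)$ density. The posterior is then the one in Section 4.1, with $V_1,\ldots,V_{n-1}$ in place of $Z_1,\ldots,Z_n$ and with $w$ replaced on the positive definite matrices by

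$$
w_n(\Sigma)=\frac{\pi(\Sigma)\,\varphi(\bar Z_n;\tau\Sigma+(\Sigma+D)/n)}{\pi(\Sigma_0)\,\varphi(0;\tau\Sigma_0)}.
$$

Lemma 2 applies, since it holds the data fixed. The numerator of $w_n$ is at most $\pi(\Sigma)\det(\tau\Sigma)^{-1/2}$, a constant multiple of $f_{\nu+1,L}(\Sigma)$, so the $w_n$ are uniformly bounded by Lemma 1. Almost surely $\bar Z_n\to0$, and then $w_n(\Sigma_n)\to1$ whenever $\Sigma_n\to\Sigma_0$. These are the only properties of the weight used in the proof of Theorem 1.

## 5 Discussion

We close with two remarks, one on the scope of the result and one on the proof.

The prior entered Section 4.1 only through having a bounded density that is continuous and positive at $\Sigma_0$, so Theorem 1 holds for every such prior. The rate in part (a) cannot be improved. Indeed, let $\Gamma_0=\Sigma_0+D$, and let $G_1$ and $G_2$ be the independent Gaussian limits of $\sqrt n(S_n-\Gamma_0)$ and $\sqrt n(W_n-I)$. By the delta method, $\sqrt n(\Sigma_n^*-\Sigma_0)$ converges in law to $G_1-\Gamma_0^{1/2}G_2\Gamma_0^{1/2}$, whose diagonal entries have positive variance. Lemma 2 then gives, for every fixed $M$,

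$$
\liminf_{n\to\infty}E\,\Pi_n(\|\Sigma-\Sigma_0\|_F\ge Mn^{-1/2})>0.
$$

The usual proofs of contraction have two analytic tasks: bounding the integrated likelihood from above far from the truth, and bounding the normalizing constant from below. They use tests or global likelihood bounds for the first, and prior mass estimates or a quadratic expansion for the second. The representation (5) settles both at once. The first becomes Chebyshev's inequality for $S_n$ and $W_n$, and the second becomes $E_*w(\Sigma_n^*)\to1$. This also avoids a difficulty in the original argument. The sieve $\{\Sigma:\|\Sigma^{-1}\|_F\le n^{1/8}\}$ used there contains $tI$ for all large $t$, so the covering bound in its equation (27) needs a further truncation from above. The simplification does rely on the Gaussian likelihood and the common grid, and we make no claim about unknown $\sigma^2$ or a random or growing basis dimension, which also lie outside the original theorem.
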